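\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{n-1}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{On the Stability of Layers with Shared Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giryes, Sapiro and Bronstein showed that a layer with $O(\omega(K)^2)$ independent Gaussian rows preserves the distances in a set $K\subset\Sp$ of Gaussian mean width $\omega(K)$. We extend their theorem to layers whose rows are the orbits of $p$ Gaussian filters under an arbitrary compact group. The required number of filters is bounded by the width of the individual frequency components of the data, which may be exponentially smaller than that of $K$. For convolution on $N$ pixels with $d$ channels, we prove that the largest distortion over all pairs of inputs has order exactly $\min\{1,\sqrt{(d+\log N)/p}\}$. We also show that the original theorem holds, with the same order of output dimension, when all rows are shifts of only $O(\log n)$ random vectors.
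\end{abstract}

\section{Introduction}

Many successful deep neural networks (DNN) apply a small number of filters at many positions. The stable embedding theorem of \citet[Theorem~1]{GSB} concerns the opposite case, in which each neuron has its own Gaussian weights. It states that $m=O(\omega(K)^2)$ such neurons suffice for the Hamming distance between activation patterns to reproduce the metric of $K$. Here we show that almost all of this independence can be given up, for any data set and any group of symmetries.

There are two reasons to strengthen the theorem in this direction. First, the cost of a layer is often measured by its parameters. For images with $N$ pixels and no further structure, the original theorem asks for order $N$ filters, while we show that order $\log N$ is necessary and sufficient. Second, weights are shared over many groups other than translations \citep{CW}, and one would like to know how the group affects stability.

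For independent rows and additive error $\delta$, \citet{PV} require $m\gtrsim\delta^{-6}\omega(K)^2$. \citet{OR} reduce the power to $\delta^{-4}$, up to logarithms, and to $\delta^{-2}$ for subspaces and related models. Building on \citet{DMSa}, \citet{DStr} exhibit sets for which $\delta^{-3}$ is necessary. Binary embeddings by circulant and Hadamard matrices are studied in \citep{Yu,DSto,DMSb,KN}. These constructions first randomize the signs of the input, so they are not convolutional layers. Without the signs, a single filter can fail on two points \citep{DSto}. \citet{Nachum} study the effect of random convolutional layers on a given pair of inputs.

The closest earlier work is that of \citet{CN}. In our language, they treat the group $\mathbb Z_2^k$ with one channel, and show that $O(\delta^{-2}\log^5(n/\delta))$ filters make the average of a Lipschitz function of the outputs nearly Gaussian, uniformly over single inputs. They also give a lower bound of order $\delta^{-2}\log n$ for that problem. We borrow their idea of exposing the large frequencies first. We combine it with the entropy formula of F\"ollmer, as used by \citet{Lehec}, and with the idea of bounding a maximum through the information in its maximizer \citep{RZ,AAV}. Throughout, the filters are as large as the input and there is no pooling.

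\section{Stable Embedding of a Single Layer}
\label{sec:model}

Let $K\subset\Sp$ be closed and nonempty, and let $\omega(K)=E\sup_{x,y\in K}\ip{g}{x-y}$. Here and below $g$ and $\zeta$ are standard Gaussian vectors, $\gamma$ is the standard Gaussian measure on $\R^n$, and $C,c>0$ are absolute constants that may change between occurrences. The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices.

Let $\Gamma$ be a compact group of orthogonal $n\times n$ matrices, and let the filters $G=(g_1,\dots,g_p)$ be independent standard Gaussian vectors in $\R^n$. The layer maps $x$ to
\[
\big(f(\ip{Ug_j}{x})\big)_{j\le p,\ U\in\Gamma}.
\]
We only assume that $f(t)>0$ if and only if $t>0$. This holds for the ReLU and for all the semi-truncated linear functions of \citet{GSB}. Given $G$, let $\mu$ be the law of the row $a=Ug_j$, where $j$ is uniform and $U$ is Haar distributed. The normalized Hamming distance and the distortion are
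\[
d_H(x,y)=\mu\{a:\ 1_{\ip{a}{x}>0}\ne1_{\ip{a}{y}>0}\},\qquad
\Delta(K)=\sup_{x,y\in K}\Big|d_H(x,y)-\frac{\angle(x,y)}{\pi}\Big|.
\]
Since $\norm{x-y}\le\angle(x,y)\le\frac\pi2\norm{x-y}$, a small $\Delta(K)$ is a stable embedding in the sense of \citet{GSB}. Their layer is the case $\Gamma=\{I\}$.

Decompose $\R^n$ into its real isotypic components $E_\xi$, with orthogonal projections $P_\xi$. We call $\xi$ a frequency, and ignore all frequencies with $P_\xi K=\{0\}$. Each $E_\xi$ is invariant, and its complexification is an orthogonal sum of irreducible representations of a common dimension $r_\xi$. We use two consequences of the Schur orthogonality relations.
\begin{itemize}
\item[(S1)] Functions $U\mapsto\ip{Uu}{x}$, with $u,x\in E_\xi$, are orthogonal in $L_2(\Gamma)$ for different $\xi$.
\item[(S2)] $E_U\ip{Uu}{x}^2\le\norm u^2\norm x^2/r_\xi$ for $u,x\in E_\xi$.
\end{itemize}
Indeed, (S2) is an equality on each complex irreducible summand, and extends to their sum by the triangle and Cauchy--Schwarz inequalities.

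The relevant measure of complexity is the width of the normalized frequency components:
\[
K_\xi=\Big\{\frac{P_\xi x}{\norm{P_\xi x}}:\ x\in K,\ P_\xi x\ne0\Big\},\qquad
\omega_\Gamma(K)=1+E\max_\xi\sup_{u\in K_\xi}\frac{|\ip gu|}{\sqrt{r_\xi}}.
\]
The frequencies enter through a maximum, so their complexities do not add up. Our main result shows that this quantity can replace $\omega(K)$.

\begin{thm}
\label{thm:main}
For every $\Gamma$, every $K$ and every $0<\delta<1$, if
\[
p\ge C\,\delta^{-3}\log^2(e/\delta)\,\omega_\Gamma(K)^2,
\]
then $\Delta(K)\le\delta$ with probability at least $1-e^{-\delta^2p/2}$.
\end{thm}

For $\Gamma=\{I\}$ we have $\omega_\Gamma(K)\le2+\omega(K)$. We thus recover the theorem of \citet{GSB}, with a power of $\delta$ that cannot be lowered \citep[Theorem~1.4]{DStr}. For unions of subspaces the power improves and the logarithm disappears.

\begin{thm}
\label{thm:sub}
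Let $\nu\ge1$ satisfy $\sum_\xi e^{-\nu r_\xi}\le1$. Suppose that each $K_\xi$ lies in a union of at most $e^{\nu r_\xi}$ subspaces of dimension at most $\nu r_\xi$. If $0<\delta<1$ and
\[
p\ge C\,\delta^{-2}\nu,
\]
then $\Delta(K)\le\delta$ with probability at least $1-e^{-\delta^2p/2}$.
\end{thm}

Both theorems are proved in Sections~\ref{sec:neuron} and~\ref{sec:all}. They also give stable recovery: any point of $K$ with the same activation pattern as $x\in K$ is within $\pi\delta$ of $x$.

To illustrate them, consider first the \emph{convolutional layer}, in which a finite abelian group of order $N$ acts by shifts on signals with $d$ channels. Here $n=dN$, $r_\xi=1$, $\dim E_\xi\le2d$, and there are at most $N$ frequencies.
\begin{itemize}
\item For $K=\Sp$ we may take $\nu=2d+\log N$, whereas $\omega(K)^2$ has order $dN$.
\item Suppose that each frequency component lies in one of $J$ subspaces of dimension $k$, as in a Gaussian mixture model for each frequency. Then $\nu=k+\log J+\log N$ works for every $d$, whereas $\omega(K)^2$ can have order $kN$.
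\item Suppose only that the real Fourier coordinates of each $u\in K_\xi$ have $\ell_1$ norm at most $\sqrt k$. Then $\omega_\Gamma(K)^2\le Ck\log(2dN)$, and Theorem~\ref{thm:main} applies.
\end{itemize}
For non-abelian groups even the logarithm can disappear. Let $SO(3)$ act on band-limited signals on the two-dimensional sphere with $d$ channels. Then $r_\xi=1,3,5,\dots$ and $\dim E_\xi=dr_\xi$, so $\nu=d$ works. Hence $C\delta^{-2}d$ filters embed all inputs, at every bandwidth.

\section{The Response of a Single Neuron}
\label{sec:neuron}

We treat the two theorems together. In Case~A (Theorem~\ref{thm:main}) put $w=\omega_\Gamma(K)$, and in Case~B (Theorem~\ref{thm:sub}) put $w=\sqrt\nu$. In both cases
\begin{equation}
\label{eq:kraft}
w\ge1,\qquad \sum_\xi e^{-4w^2r_\xi}\le1.
\end{equation}
To see this in Case~A, choose $u_\xi\in K_\xi$. The variables $\ip{g}{u_\xi}$ are independent, and by Markov's inequality they all satisfy $|\ip g{u_\xi}|\le2w\sqrt{r_\xi}$ with probability at least $1/2$. Hence $\sum_\xi P(|\zeta_1|>2w\sqrt{r_\xi})\le\log2$. Now use $P(|\zeta_1|>t)\ge e^{-t^2}$ for $t\ge2$.

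Let $X$ be an $n\times q$ matrix with columns in $\bigoplus_\xi E_\xi$, and let $\Sigma\succ X^TX$. For $h:\R^q\to\R$ define
\[
[h]_{X,\Sigma}=E_{a\sim\mu}E_\zeta\,h\big(X^Ta+(\Sigma-X^TX)^{1/2}\zeta\big).
\]
This is a function of $G$, with mean $Eh(\Sigma^{1/2}\zeta)$. The next lemma says that the response of a random neuron remains nearly Gaussian when the inputs are chosen after seeing the filters. The price is the number of choices at one frequency.

\begin{lem}
\label{lem:key}
Let $q\le4$, $\Lambda\ge4w^2$ and $L\ge1$. Let $\mathcal T$ be a finite family of triples $(X,\Sigma,h)$ as above, with $h$ Borel and bounded below, such that
\begin{itemize}
\item[(i)] each $P_\xi X$ takes at most $e^{\Lambda r_\xi}$ values, and $(\Sigma,h)$ takes at most $e^\Lambda$ values;
\item[(ii)] $\det\Sigma\le e^L\det(\Sigma-X^TX)$;
\item[(iii)] $E\exp h(\Sigma^{1/2}\zeta)\le1$.
\end{itemize}
Then $E\max_{\mathcal T}[h]_{X,\Sigma}\le60\Lambda L/p$.
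\end{lem}

{\it Proof:} By monotone convergence we may assume that all the $h$ are bounded. Let $(X,\Sigma,h)$ be a maximizing triple, chosen as a measurable function of $G$. Take $j,U,\zeta$ independent of $G$ and set
\[
W=X^TUg_j+(\Sigma-X^TX)^{1/2}\zeta.
\]
We must bound $Eh(W)$.

\smallskip
{\it Step 1: ordering the frequencies.} Write $X_\xi=P_\xi X$, so that $X^TX=\sum_\xi X_\xi^TX_\xi$, and put $\tau_s=4\cdot2^{-s}$. Start with $R=R_0=\Sigma$. In phase $s=1,2,\dots$, as long as some unselected frequency satisfies
\[
\tr(R^{-1}X_\xi^TX_\xi)>\tau_sr_\xi,
\]
select the first such frequency and replace $R$ by $R-X_\xi^TX_\xi$. Let $B_s$ be the set selected in phase $s$, let $\rho_s=\sum_{\xi\in B_s}r_\xi$, and let $R_s$ be the value of $R$ after this phase. Always $R\succeq\Sigma-X^TX\succ0$. Since $\mathcal T$ is finite, there is a deterministic $S$ such that every nonzero $X_\xi$ is selected by phase $S$. Thus $R_S=\Sigma-X^TX$.

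We claim that
\begin{equation}
\label{eq:greedy}
\tr(R_{s-1}^{-1}X_\xi^TX_\xi)\le\tau_{s-1}r_\xi\quad(\xi\in B_s),\qquad\quad
\sum_s\tau_s\rho_s\le L.
\end{equation}
For $s\ge2$ the first inequality is the stopping rule of phase $s-1$. For $s=1$ it follows from $X_\xi^TX_\xi\preceq\Sigma$ and $q\le4$. For the second inequality, recall that $\det(I-A)\le e^{-\tr A}$ when $0\preceq A\preceq I$. Selecting $\xi$ in phase $s$ therefore lowers $\log\det R$ by at least $\tau_sr_\xi$, and the total decrease is at most $L$ by (ii).

\smallskip
{\it Step 2: the information in the first $s$ phases.} Let $Y_s$ consist of $(\Sigma,h)$ and the lists $(\xi,X_\xi)_{\xi\in B_t}$ for $t\le s$, each followed by a separator. Give weight $e^{-\Lambda}$ to each value of $(\Sigma,h)$, weight $\frac12e^{-2\Lambda r_\xi}$ to each symbol $(\xi,X_\xi)$, and weight $\frac12$ to the separator. By (i) and \eqref{eq:kraft}, the symbols other than the separator have total weight at most $\frac12$. So the product weights of the possible values of $Y_s$ sum to at most one. Gibbs' inequality bounds the Shannon entropy by
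\[
H(Y_s)\le3\Lambda\Big(s+\sum_{t\le s}E\rho_t\Big).
\]
Since $\sum_ss\tau_{s-1}=16$ and $\sum_{s\ge t}\tau_{s-1}=4\tau_t$, \eqref{eq:greedy} gives
\begin{equation}
\label{eq:info}
\sum_{s\le S}\tau_{s-1}H(Y_s)\le3\Lambda(16+4L)\le60\Lambda L.
\end{equation}

\smallskip
{\it Step 3: converting information into a drift.} We use F\"ollmer's theorem \citep[Theorem~2]{Lehec}. If the law of a process has a density with respect to Wiener measure, then the process equals $\beta(t)+\int_0^tu$, where $u$ is adapted, $\beta$ is a Brownian motion in the filtration of the process, and $\frac12E\int\norm u^2$ is the relative entropy of the law.

Realize $G$ as the endpoint of a Brownian motion on $[0,1]$ in $(\R^n)^p$, independent of $j,U,\zeta$. Let $\mathbf G_s$ be the projection of this path onto $(\bigoplus_{\xi\in B_s}E_\xi)^p$. Given $Y_s=y$, the disjoint sets $B_1,\dots,B_s$ are fixed, and $(\mathbf G_1,\dots,\mathbf G_s)$ has density at most $1/P(Y_s=y)$ with respect to Wiener measure. By the chain rule, the conditional law of $\mathbf G_s$ given $Y_s,\mathbf G_1,\dots,\mathbf G_{s-1}$ has expected relative entropy at most $H(Y_s)$. Applying F\"ollmer's theorem to these conditional laws, we obtain
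\begin{equation}
\label{eq:drift}
\mathbf G_s(t)=\beta_s(t)+\int_0^tu_s,\qquad
\frac12E\int_0^1\sum_{i=1}^p\norm{u_{s,i}}^2\le H(Y_s).
\end{equation}
The conditional densities are bounded functions of the endpoint, and the drift is the logarithmic gradient of their heat extension. In particular it is measurable in the conditioning variables. It does not depend on $j$ or $U$.

Run these stages one after another, each for one unit of time. The pair $(j,U)$ is known from the start. At the beginning of stage $s$ we reveal $Y_s$, and during the stage we reveal $\mathbf G_s$ progressively. These $\sigma$-fields increase, and $\beta_s$ is a Brownian motion during stage $s$. Put
\[
A_s=\sum_{\xi\in B_s}X_\xi^TU,\qquad Q_s=A_sA_s^T=R_{s-1}-R_s.
\]
These matrices are known at the beginning of stage $s$, and $A_s$ vanishes on the orthogonal complement of $\bigoplus_{\xi\in B_s}E_\xi$. Let $\mathcal M$ have increments $A_s\,d\beta_{s,j}$ in stage $s$. Add a stage $S+1$ with increments $R_S^{1/2}d\beta$, where $\beta$ is an independent Brownian motion ending at $\zeta$, and put $Q_{S+1}=R_S$. Then $\mathcal M$ is a continuous martingale with quadratic variation $Q_s\,dt$ in stage $s$. Its total quadratic variation is $\Sigma$, which is known at time zero.

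We spread the drift of each stage over all the remaining time. Define
\[
z_s(t)=R_{s-1}^{-1}A_su_{s,j}(t),\quad z_{S+1}=0,\qquad
\bar z_s=\int_0^1z_s,\qquad v_s(t)=z_s(t)+\sum_{s'<s}\bar z_{s'}.
\]
The process $v$ is adapted. Since $\sum_{s'\ge s}Q_{s'}=R_{s-1}$, we have $\sum_s\int Q_sv_s=\sum_{s\le S}\int A_su_{s,j}$. Therefore
\[
W=\mathcal M_{\rm end}+\sum_{s\le S+1}\int_0^1Q_sv_s.
\]
Let $\mathcal E=\sum_s\int_0^1v_s^TQ_sv_s$ be the energy of this drift.

\smallskip
{\it Step 4: bounding the energy.} Fix everything except $U$. The matrices $Q_s,R_s$ do not depend on $U$. By (S1), the coordinates of $z_s$ and $z_{s'}$ are orthogonal functions of $U$ when $s\ne s'$. Using this and then Jensen's inequality,
\[
E_U\mathcal E=\sum_{s\le S}E_U\Big(\int_0^1z_s^TQ_sz_s+\bar z_s^TR_s\bar z_s\Big)
\le\sum_{s\le S}\int_0^1E_U\norm{R_{s-1}^{-1/2}A_su_{s,j}}^2.
\]
By (S1), (S2) and \eqref{eq:greedy}, the last integrand is at most
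\[
\sum_{\xi\in B_s}\frac{\tr(R_{s-1}^{-1}X_\xi^TX_\xi)}{r_\xi}\,\norm{P_\xi u_{s,j}}^2
\le\tau_{s-1}\norm{u_{s,j}}^2.
\]
Averaging over $j$ and applying \eqref{eq:drift} and \eqref{eq:info}, we get $\frac12E\mathcal E\le60\Lambda L/p$.

\smallskip
{\it Step 5: removing the drift.} It remains to show that $Eh(W)\le\frac12E\mathcal E$. Suppose first that $\mathcal E$ is bounded, and let $\widetilde P$ have density $\exp(-\int v^Td\mathcal M-\frac12\mathcal E)$. By Girsanov's theorem, $\widetilde{\mathcal M}=\mathcal M+\int Qv$ is a continuous martingale under $\widetilde P$, with the same quadratic variation. For $b\in\R^q$, the process $\exp(\mathrm i\,b^T\widetilde{\mathcal M}_t+\frac12b^T\langle\mathcal M\rangle_tb)$ is then a bounded martingale. As $\langle\mathcal M\rangle_{\rm end}=\Sigma$, the $\widetilde P$-law of $W$ given the information at time zero is $N(0,\Sigma)$. That information includes $h$, so (iii) and Jensen's inequality yield
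\[
0\ge\log E\exp\Big(h(W)-\int v^Td\mathcal M-\tfrac12\mathcal E\Big)\ge Eh(W)-\tfrac12E\mathcal E.
\]
In general, set $v$ to zero once its energy reaches a given level. As this level tends to infinity, the resulting endpoint equals $W$ with probability tending to one. Since $h$ is bounded, the inequality passes to the limit. \hfill$\Box$

\section{Stable Embedding of the Entire Data Set}
\label{sec:all}

We now pass from finite families to all of $K$, and remove the auxiliary noise $\zeta$. Let
\[
\Omega_\theta(x,y)=\{a:\ \ip ax>\theta,\ \ip ay>\theta\}.
\]

\begin{prop}
\label{prop:wedge}
Let $0<\delta\le1/4$ and $\lambda=\log(1/\delta)$. Assume that $p\ge\delta^{-3}\lambda^2w^2$ in Case~A, or $p\ge\delta^{-2}w^2$ in Case~B. Then, for every $\theta\in\R$,
\[
E\sup_{x,y\in K}\big|\mu(\Omega_\theta(x,y))-\gamma(\Omega_\theta(x,y))\big|\le C\delta.
\]
\end{prop}

{\it Proof:} Put $\sigma_k=2^{-k}$. Let $\phi_k=4^k$ in Case~A and $\phi_k=k$ in Case~B. Let $\kappa$ and $\kappa'$ be the least integers with $\sigma_\kappa\le\delta/\sqrt\lambda$ and $\sigma_{\kappa'}\le\delta^{3/2}$. Then $2\le\kappa\le\kappa'\le C\lambda$.

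\smallskip
{\it Step 1: quantization.} For $k\ge2$, the set $K_\xi$ contains a $\sigma_k$-net of size at most $\exp(Cw^2r_\xi\phi_k)$. This is Sudakov minoration \citep{LT} in Case~A and the volume bound in Case~B. Write $x\in K$ as $\sum_\xi\alpha_\xi u_\xi$, with $\alpha_\xi\ge0$ and $u_\xi\in K_\xi$. Form $x^{(k)}$ by moving each $u_\xi$ to a nearest net point and rounding $\alpha_\xi$ down to a multiple of $\sigma_ke^{-2w^2r_\xi}$. By \eqref{eq:kraft},
\[
\norm{x-x^{(k)}}\le2\sigma_k,\qquad\tfrac12\le\norm{x^{(k)}}\le1.
\]
Moreover, $P_\xi x^{(k)}$ takes at most $\exp(Cw^2r_\xi\phi_k)$ values as $x$ ranges over $K$.

\smallskip
{\it Step 2: the coarse scales.} Let $\chi_\theta$ be the indicator of $(\theta,\infty)^2$. Write $\lfloor\cdot\rfloor_k$ for rounding each entry of a matrix down to a multiple of $\sigma_k^2/8$. For $x,y\in K$ set
\[
V_k=(x^{(k)},y^{(k)}),\qquad\Sigma_k=\lfloor V_k^TV_k\rfloor_k+\sigma_k^2I,\qquad
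Z_k=[\chi_\theta]_{V_k,\Sigma_k}-E\chi_\theta(\Sigma_k^{1/2}\zeta).
\]
For $k\ge3$ let $X=(V_{k-1},V_k)$. Let $\Sigma$ be the symmetric matrix with diagonal blocks $\Sigma_{k-1},\Sigma_k$ and upper right block $\lfloor V_{k-1}^TV_k\rfloor_k$. Rounding a $2\times2$ block at level $k$ changes it by at most $\sigma_k^2/4$ in norm, so
\[
\tfrac12\sigma_k^2I\preceq\Sigma-X^TX\preceq6\sigma_k^2I,\qquad\Sigma\preceq5I.
\]
Thus $\Sigma$ takes at most $e^{Ck}$ values, and condition (ii) of Lemma~\ref{lem:key} holds with $L=Ck$. Let $\psi(b)=\chi_\theta(b_3,b_4)-\chi_\theta(b_1,b_2)$ and $\bar\psi=E\psi(\Sigma^{1/2}\zeta)$. Then $Z_k-Z_{k-1}=[\psi]_{X,\Sigma}-\bar\psi$.

To bound the variance of $\psi$, let $b,b'$ be centered jointly Gaussian scalars with $Eb^2\ge1/4$ and $E(b-b')^2=\epsilon^2$. They fall on different sides of $\theta$ with probability at most $C\epsilon$. Indeed, we may assume $\epsilon\le1/4$ and write $b'=(1+\alpha)b+b''$, where $|\alpha|\le2\epsilon$ and $b''$ is independent of $b$ with variance at most $\epsilon^2$. Then $b$ must lie between $\theta$ and $(\theta-b'')/(1+\alpha)$. The claim follows because the density $\varrho$ of $b$ satisfies $\varrho(t)\le C$ and $|t|\varrho(t)\le C$. Applying it to coordinates $1,3$ and to coordinates $2,4$ gives $E\psi(\Sigma^{1/2}\zeta)^2\le C_0\sigma_k$ for an absolute constant $C_0$.

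Fix $0<t\le1/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, both functions $h=\pm t(\psi-\bar\psi)-C_0t^2\sigma_k$ satisfy (iii). They are determined by $\Sigma$ and the sign. Lemma~\ref{lem:key} with $\Lambda=Cw^2\phi_k$ now gives
\[
E\sup_{x,y}|Z_k-Z_{k-1}|\le C\inf_{0<t\le1/2}\Big(t\sigma_k+\frac{D_k}t\Big)\le C\big(\sqrt{\sigma_kD_k}+D_k\big),\qquad D_k=\frac{k\phi_kw^2}p.
\]
The same argument, applied to $V_2,\Sigma_2,\chi_\theta$, gives this bound with $k=2$ for $E\sup|Z_2|$. For $k\le\kappa$ we have $D_k\le C\delta\,4^{k-\kappa}$ in Case~A and $D_k\le k^2\delta^2$ in Case~B. Summing over $k$, and using $\sigma_\kappa\le\delta$ and $\lambda^3\delta\le C$, we obtain in both cases
\begin{equation}
\label{eq:coarse}
E\sup_{x,y}|Z_\kappa|\le C\delta\qquad\text{for every threshold }\theta.
\end{equation}

\smallskip
{\it Step 3: the intermediate scales.} Let $\kappa<k\le\kappa'$. Apply Lemma~\ref{lem:key} with $q=1$, $L=1$, $\Lambda=Cw^2\phi_k$ and
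\[
X=\frac{x^{(k)}-x^{(k-1)}}{6\sigma_k},\qquad\Sigma=2,\qquad h(b)=\tfrac18\big(|b|-6\sqrt\lambda\big)_+^2-\delta^3.
\]
Condition (ii) holds because $\norm X\le1$. Condition (iii) holds because, for $b\sim N(0,2)$,
\[
E\,e^{b^2/8}1_{|b|>6\sqrt\lambda}\le2\sqrt2\,e^{-9\lambda/2}\le\delta^3.
\]
As $h$ is convex, Jensen's inequality allows us to drop the noise $\zeta$. Multiplying by $288\sigma_k^2$, we get in both cases
\begin{equation}
\label{eq:middle}
E\sup_xE_{a\sim\mu}\big(|\ip a{x^{(k)}-x^{(k-1)}}|-36\sigma_k\sqrt\lambda\big)_+^2
\le C\sigma_k^2\Big(\delta^3+\frac{\phi_kw^2}p\Big)\le\frac{C\delta^3}{\lambda^2}.
\end{equation}

\smallskip
{\it Step 4: the remainder.} Let $|u|_\mu^2=E_{a\sim\mu}\ip au^2$ and $\sigma=\sigma_{\kappa'}$. Put
\[
T_\xi=\sigma K_\xi\cup\{u\in K_\xi-K_\xi:\ \norm u\le\sigma\},\qquad F_\xi=\sup_{u\in T_\xi}|u|_\mu.
\]
By construction $P_\xi(x-x^{(\kappa')})=\alpha_\xi u+\alpha'_\xi u'$, with $u,u'\in T_\xi$ and $0\le\alpha'_\xi\le e^{-2w^2r_\xi}$. Different frequencies are orthogonal for $|\cdot|_\mu$ by (S1). Hence $|x-x^{(\kappa')}|_\mu\le2\max_\xi F_\xi$. Also
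\[
E\sup_{u\in T_\xi}|\ip gu|\le w'\sqrt{r_\xi},
\]
where $w'=2w$ in Case~A. In Case~B we may take $w'=C\sigma w$, because $T_\xi$ has radius at most $\sigma$ and lies in at most $e^{2\nu r_\xi}$ subspaces of dimension at most $2\nu r_\xi$.

We use two facts about Talagrand's functional $\gamma_2$. Every bounded set $\mathcal A$ of matrices satisfies
\[
E\sup_{A\in\mathcal A}\norm{Ag}\le C\Big(\sup_{A\in\mathcal A}\norm A_F+\gamma_2(\mathcal A,\norm\cdot)\Big)
\]
by \citet[Theorem~3.1]{KMR}. Every bounded $T\subset\R^n$ satisfies $\gamma_2(T,\norm\cdot)\le CE\sup_{u\in T}\ip gu$ by the majorizing measure theorem \citep{Tal}.

For $u\in E_\xi$, consider the linear map sending $G$ to the function $(j,U)\mapsto\ip{Ug_j}u$, which lies in a fixed finite-dimensional subspace of $L_2$. This map is linear in $u$ and has Frobenius norm $\norm u$. By (S2), its spectral norm is at most $\norm u/\sqrt{pr_\xi}$. The two facts and Gaussian concentration therefore give
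\[
P\big(F_\xi>C(\sigma+w'/\sqrt p)+t\sigma\big)\le e^{-pr_\xi t^2/2}.
\]
For $t\ge4$ these probabilities sum to at most $e^{-t^2/4}$, by \eqref{eq:kraft} and $p\ge w^2$. Consequently
\begin{equation}
\label{eq:fine}
E\sup_x|x-x^{(\kappa')}|_\mu^2\le C(\sigma^2+w'^2/p)\le C\delta^3.
\end{equation}

\smallskip
{\it Step 5: conclusion.} There are at most $C\lambda$ intermediate scales, and $\sum_{k>\kappa}36\sigma_k\sqrt\lambda\le36\delta$. By Minkowski's inequality, \eqref{eq:middle} and \eqref{eq:fine},
\begin{equation}
\label{eq:rest}
E\sup_xE_{a\sim\mu}\big(|\ip a{x-x^{(\kappa)}}|-36\delta\big)_+^2\le C\delta^3.
\end{equation}
Let $W=V_\kappa^Ta+(\Sigma_\kappa-V_\kappa^TV_\kappa)^{1/2}\zeta$. Call $(a,\zeta)$ bad if $W$ differs from $(\ip ax,\ip ay)$ by more than $40\delta$ in some coordinate. Let $\eta(G)$ be the supremum over $x,y$ of the probability of this event when $a\sim\mu$. Each coordinate of the noise has variance at most $\delta^2/\lambda$, and so exceeds $3\delta$ in absolute value with probability at most $\delta$. Together with \eqref{eq:rest} and Markov's inequality, this gives $E\eta\le C\delta$.

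When $a\sim\gamma$, the bad event also has probability at most $C\delta$, because $\norm{x-x^{(\kappa)}}\le2\delta/\sqrt\lambda$. In that case $W\sim N(0,\Sigma_\kappa)$. Taking $Z_\kappa$ at the threshold $\theta-40\delta$, we find
\begin{align*}
\mu(\Omega_\theta(x,y))&\le[\chi_{\theta-40\delta}]_{V_\kappa,\Sigma_\kappa}+\eta\\
&\le\gamma(\Omega_{\theta-80\delta}(x,y))+C\delta+|Z_\kappa|+\eta
\ \le\ \gamma(\Omega_\theta(x,y))+C\delta+|Z_\kappa|+\eta.
\end{align*}
The threshold $\theta+40\delta$ gives the corresponding lower bound. Now apply \eqref{eq:coarse}. \hfill$\Box$

\medskip
{\it Proof of Theorems~\ref{thm:main} and~\ref{thm:sub}:} We have
\[
d_H(x,y)=\mu(\Omega_0(x,x))+\mu(\Omega_0(y,y))-2\mu(\Omega_0(x,y)),
\]
and the same expression with $\gamma$ in place of $\mu$ equals $\angle(x,y)/\pi$. Proposition~\ref{prop:wedge}, applied with a small constant multiple of $\delta$, gives $E\Delta(K)\le\delta/2$. Replacing one filter changes $\Delta(K)$ by at most $1/p$. The bounded differences inequality yields $P(\Delta(K)>\delta)\le e^{-\delta^2p/2}$. \hfill$\Box$

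\section{How Many Filters and Neurons Are Needed}
\label{sec:num}

For convolution, the number of filters in Theorem~\ref{thm:sub} is optimal in all parameters.

\begin{thm}
\label{thm:lower}
For the convolutional layer with $N$ positions and $d$ channels, where $n=dN\ge2$, and for every $p\ge1$,
\[
c\min\Big\{1,\sqrt{\frac{d+\log N}p}\Big\}\le E\Delta(\Sp)\le C\min\Big\{1,\sqrt{\frac{d+\log N}p}\Big\}.
\]
\end{thm}

{\it Proof:} The upper bound follows from Proposition~\ref{prop:wedge} with $\nu=2d+\log N$, and from $\Delta\le1$. For the lower bound we treat $d$ and $\log N$ separately.

Let $d\ge2$. The shifts act trivially on the $d$-dimensional space of constant signals. Write the projection of $g_j$ onto this space as $(b_j,g_j')\in\R\times\R^{d-1}$. The vectors $h_j=\operatorname{sign}(b_j)g'_j$ are independent standard Gaussians; let $\bar h$ be their average. Take the orthogonal inputs $y=(1,0)$ and $x=(0,\bar h/\norm{\bar h})$. Almost surely, filter $j$ separates them exactly when $\ip{h_j}{\bar h}/\norm{\bar h}<0$. Given $\bar h$, this variable has law $N(\norm{\bar h},1-1/p)$. Hence
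\[
Ed_H(x,y)\le P(\zeta_1>\norm{\bar h})\le\tfrac12-c\min\{1,\sqrt{d/p}\}.
\]

Now let $N\ge2$ and use only the first channel. Let $e$ be a constant unit signal. There are $N'\ge\max\{1,(N-1)/2\}$ other frequency spaces, each of dimension one or two. Choose a unit vector $u_\xi$ in each. The inputs $(e\pm u_\xi)/\sqrt2$ are orthogonal, and the fraction of positions at which filter $j$ separates them is almost surely
\[
F_{j\xi}=P_U\big(|\ip{Ug_j}{u_\xi}|>|\ip{g_j}e|\big).
\]
Let $\varepsilon_{j\xi}=\pm1$ record whether the length of the projection of $g_j$ onto the $\xi$-th space is above or below its median. These signs are independent and uniform, and
\[
E[F_{j\xi}\mid\text{all signs}]=\tfrac12+c_\xi\varepsilon_{j\xi},\qquad c_\xi=E\,\varepsilon_{j\xi}F_{j\xi}.
\]
For fixed direction of the projection and fixed $\ip{g_j}e$, the variable $F_{j\xi}$ is nondecreasing in the length. Thus $E[\varepsilon_{j\xi}F_{j\xi}\mid\ip{g_j}e]\ge0$. The median is less than $2$, so $\varepsilon_{j\xi}F_{j\xi}=F_{j\xi}$ whenever $|\ip{g_j}e|\ge2$. It follows that $c_\xi\ge P(|\zeta_1|>|\zeta_2|\ge2)>0$. By Jensen's inequality and the standard lower bound on binomial tails,
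\[
E\Delta(\Sp)\ge c\,E\max_\xi\Big|\frac1p\sum_j\varepsilon_{j\xi}\Big|\ge c\min\big\{1,\sqrt{\log(2N')/p}\big\}.
\]
The two bounds together prove the claim. \hfill$\Box$

\medskip
So far every filter has been applied at every position. The next result shows that one may also keep the small output dimension of the original theorem.

\begin{thm}
\label{thm:sample}
Let $p\ge\log n$ satisfy the hypothesis of Theorem~\ref{thm:main} or of Theorem~\ref{thm:sub}, with a sufficiently large constant. Keep only the $m=p\ell$ rows $U_{ji}g_j$, $j\le p$, $i\le\ell$, where the $U_{ji}$ are Haar distributed and independent of each other and of $G$. If
\[
m\ge C\delta^{-4}(1+\omega(K))^2,
\]
then this layer has distortion at most $\delta$ on $K$ with probability at least $1-e^{-\delta^2p/2}$.
\end{thm}

{\it Proof:} Let $\hat\mu$ be the empirical law of the retained rows. Choose $\delta^{-1}$-Lipschitz functions with
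$1_{t>\delta}\le\psi_-(t)\le1_{t>0}\le\psi_+(t)\le1_{t>-\delta}$.
Given $G$, the rows are independent and their average law is $\mu$. Symmetrize, apply the contraction principle twice using $2\min(s,t)=s+t-|s-t|$, and compare random signs with Gaussians \citep{LT}. This gives
\[
E\sup_{x,y\in K}\Big|\int\psi_\pm\big(\min(\ip ax,\ip ay)\big)\,d(\hat\mu-\mu)\Big|
\le\frac C{\delta m}E\sup_{x\in K}\Big|\Big\langle\sum_j\Theta_jg_j,x\Big\rangle\Big|,
\]
where $\Theta_j=\sum_i\zeta_{ji}U_{ji}$ and the $\zeta_{ji}$ are independent standard Gaussians. Given the $\Theta_j$, the vector $\sum_j\Theta_jg_j$ is Gaussian with covariance $\Phi=\sum_j\Theta_j\Theta_j^T$. The last expectation is therefore at most $(1+\omega(K))E\norm\Phi^{1/2}$.

By Wick's formula $\norm{E(\Theta_j\Theta_j^T)^k}\le(2k-1)!!\,\ell^k$, and so $\norm{E\exp(\Theta_j\Theta_j^T/(4\ell))}\le\sqrt2$. Repeated use of the Golden--Thompson inequality, as in \citet{AW}, gives $E\tr e^{\Phi/(4\ell)}\le n2^{p/2}$. Hence $E\norm\Phi\le4\ell(\log n+p)\le8m$, and the displayed quantity is at most $C\delta$.

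Combining this with Proposition~\ref{prop:wedge} at $\theta=\pm\delta$, we get $E\sup_{x,y}|(\hat\mu-\gamma)(\Omega_0(x,y))|\le C\delta$. We finish as before, by rescaling $\delta$ and applying bounded differences to the $p$ independent groups $(g_j,U_{j1},\dots,U_{j\ell})$. \hfill$\Box$

\medskip
Take $\Gamma$ to be the cyclic shifts of $\R^n$ and fix $\delta$. Then every $K\subset\Sp$ is stably embedded by $O(\omega(K)^2+\log n)$ neurons whose weights are shifts of $O(\log n)$ Gaussian vectors. If $\omega(K)^2<\log n$, the original layer already has only $O(\log n)$ rows. In either case, the conclusion of \citet[Theorem~1]{GSB} holds with $O(n\log n)$ Gaussian parameters, however complex the data are.

\section{Discussion and Conclusion}

A Gaussian layer with shared weights preserves the metric of the data once it has enough filters for the individual frequency components. This extends the stable embedding theorem to all compact symmetry groups. For convolution it reduces the number of filters from linear to logarithmic in the size of the image, which is optimal. Since Theorem~\ref{thm:sub} covers the whole sphere, it applies to each layer of a convolutional network, relative to the nonzero inputs of that layer, without tracking the mean width through the earlier layers.

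Three questions remain. We do not claim that the factor $\log^2(e/\delta)$ in Theorem~\ref{thm:main} or the power $\delta^{-4}$ in Theorem~\ref{thm:sample} is necessary. Our matching lower bound is proved only for abelian shift groups. Finally, filters with small support have dependent frequency components, and Lemma~\ref{lem:key} does not apply to them as it stands.

\end{document}
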